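\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Bal}{\mathrm{Bal}}
\newcommand{\zug}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Short Proof of Ultimate Periodicity for Block Strategies with Common Parameters in Recurrent Bidding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mean-payoff bidding game, two players bid for the right to move a token on a graph, and each wants a high long-run average reward. Almagor, Avni, and Ewaied studied the play that arises when both use strategies that were designed for the worst case. Their main theorem concerns recurrent graphs and two block strategies with a common block size and base. It states that the token follows an ultimately periodic path, and it bounds the time needed to compute the payoffs. We give a short, self-contained proof of both parts. Outside a bounded window of energy differences the play repeats a single cycle, so it suffices to apply the pigeonhole principle to the visits to that window. We also give a short proof of their periodicity theorem for budget strategies in repeated bidding games, by showing that the two players eventually win alternately.
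\end{abstract}

An agent that knows nothing about its competitor can protect itself by following a strategy that is optimal against an adversary. When two such agents meet, each receives at least what its strategy guarantees, and possibly much more. To find out how much, one has to understand the particular play that the two strategies generate.

Almagor, Avni, and Ewaied~\cite{AAE26} posed this question for \emph{bidding games}~\cite{LLPSU99}, in which every move of a token on a graph is auctioned and the winner pays the loser. The objectives are \emph{mean-payoff}: a player's utility is the long-run average of the rewards that the token collects for that player. Their main theorem is about the \emph{block strategies} of~\cite{AHC19}. Such a strategy groups the values of its accumulated reward, called its \emph{energy}, into blocks of size $N$, and divides its bids by a base $z>1$ from one block to the next. The graph is \emph{recurrent}, that is, a tree whose leaves lead back to the root.

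\begin{example}\label{ex:intro}
Take a root with no rewards and two leaves. Leaf $\ell_1$ gives $2$ to Player~1 only, leaf $\ell_2$ gives $1$ to Player~2 only, and Player~$i$ moves to $\ell_i$ upon winning. Let $e_i$ be $30$ plus the reward that Player~$i$ has collected. At the root, Player~1 bids $3^{-\floor{e_1/3}}$ and Player~2 bids $\frac12\cdot 3^{-\floor{e_2/3}}$. The first nine winners are $1,1,2,2,2,1,2,2,2$, and they take $\zug{e_1,e_2}$ from $\zug{30,30}$ to $\zug{36,36}$. Both energies have advanced by exactly two blocks, so the pattern repeats. Each player collects $6$ in every $18$ turns, for a payoff of $1/3$.
\end{example}

\noindent\textbf{Our results.}
We reprove the main theorem of~\cite[Thm.~8]{AAE26}: on a recurrent graph, two block strategies with common $N$ and $z$ generate an ultimately periodic path, and the payoffs can be computed within the time bound established there (Thm.~\ref{thm:main} and Rem.~\ref{rem:bound}).

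The original proof splits into cases according to whether the difference between the two energies is bounded. It must therefore exclude unbounded oscillations. To do so, it constructs a partition of the line into intervals, assigns a direction to each interval, and compares two different roundings of the energy difference. This leads to a trichotomy: the difference is bounded, tends to $\infty$, or tends to $-\infty$~\cite[Secs.~2.2.1--2.2.2]{AAE26}.

We ask instead whether the difference visits one fixed window infinitely often. Either answer gives periodicity at once, so the partition, the comparison of roundings, and the trichotomy are not needed. The algorithm simulates the play and skips each stay outside the window with one division.

The second periodicity theorem of~\cite{AAE26} concerns the \emph{budget strategies} of~\cite{AJZ21} in \emph{repeated} games, which consist of a root and two leaves. It is proved there by following the preimages of a discontinuity of the budget dynamics. We show directly that the winners eventually alternate, which also gives the payoffs in closed form (Thm.~\ref{thm:budget}).

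\medskip
\noindent\textbf{Related work.}
The proof in~\cite{AAE26} is the only earlier one that we know of, and we keep two of its ideas. The first is that the outcome of a bidding depends only on the difference between the players' blocks. The second is to identify pairs of energies that differ by a common number of blocks and to count the resulting classes. We prove what we need of both. Analyzing a deterministic run through its returns to a finite set is a standard technique for one-counter automata; see, e.g., Demri, Lazi\'c, and Sangnier~\cite[Lem.~9]{DLS10}. Here the energy difference plays the role of the counter. Finally, Fikioris et al.~\cite{FKKMT26} prove that bidders with equal budgets eventually win in round-robin order, for a different bidding rule and payment model. Their conclusion resembles Thm.~\ref{thm:budget}.

\section{Preliminaries}

We use the model and terminology of~\cite{AAE26}. A game $\G=\zug{V,E,w_1,w_2}$ consists of a finite directed graph and weights $w_1,w_2\colon V\to\mathbb{Q}$. A \emph{configuration} specifies the position of the token and the two budgets, whose sum is $1$. In a turn, each player names a bid within their budget and a successor of the current vertex. The higher bidder pays their bid to the opponent and moves the token to the successor they named. Ties go to Player~1. An initial configuration and a strategy for each player thus generate a single play $\pi$.

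\begin{definition}[Mean-payoff]
If the token follows the path $x_0,x_1,\ldots$ in $\pi$, then the \emph{payoff} of Player~$i$ is $\MP_i(\pi)=\liminf_{n\to\infty}\frac1n\sum_{j<n}w_i(x_j)$.
\end{definition}

For a finite path $\theta$, let $|\theta|$ be its number of vertices and $W_i(\theta)$ the sum of $w_i$ along it. An infinite path is \emph{ultimately periodic} if it has the form $\tau_1\cdot\tau_2^\omega$ with $\tau_1,\tau_2$ finite. The payoff of Player~$i$ is then $W_i(\tau_2)/|\tau_2|$.

\begin{definition}[Recurrent games]
A game is \emph{recurrent} if its graph is obtained from a tree, directed away from its root $v_0$, by adding an edge from each leaf to $v_0$. A \emph{vine} is a root-to-leaf path, and a \emph{milestone} is a turn at which the token is at $v_0$.
\end{definition}

As in~\cite{AAE26}, plays start at $v_0$. The generated path is therefore a sequence of vines, one for each milestone.

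\section{The Play Generated by Two Block Strategies}

We first recall the form of the strategies, and then prove the main theorem.

\subsection{The block strategy}\label{sec:block}

The block strategy of Player~$i$ fixes an initial energy in $\mathbb{N}$ and, for every vertex $v$, a \emph{strength} $\St_i(v)\ge0$ and a successor to move to upon winning at $v$. The \emph{energy} $e_i$ at a milestone is the initial energy plus the sum of $W_i$ over the vines completed so far.

\paragraph{The normalization scheme.}
Following the standing assumptions of~\cite{AAE26}, the two strategies share a base $z>1$ and a block size $N\in\mathbb{N}$, and the energy changes by less than a block along a vine:
\begin{equation}\label{eq:small}
|W_i(\theta)|<N\qquad\text{for every vine $\theta$ and $i\in\{1,2\}$.}
\end{equation}
At a vertex $v$, Player~$i$ bids $\St_i(v)\cdot z^{-\floor{e_i/N}}$, where $e_i$ is the energy at the most recent milestone.

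\paragraph{The generated play.}
The construction in~\cite{AHC19} chooses the initial energy, given a positive initial budget, so that these bids are always affordable. The budgets have no further effect on the path, and our argument applies to all initial energies, strengths, and successors. If a strategy is built for weights that are shifted by a rational constant, we let $w_i$ denote the shifted weights; the payoff shifts by the same constant.

Call $v$ \emph{contested} if both of its strengths are positive. Its \emph{balance} is then $\Bal(v)=\log_z\bigl(\St_2(v)/\St_1(v)\bigr)$. With $v$ ranging over the contested vertices, put
\[
a=\floor{\min_v\Bal(v)},\qquad b=\lceil\max_v\Bal(v)\rceil,\qquad D=\max_v\Bal(v)-\min_v\Bal(v).
\]
If no vertex is contested, put $a=b=D=0$.

\subsection{The generated path is ultimately periodic}

\paragraph{Proof overview.}
We describe each milestone by a state that determines the rest of the path. Only finitely many states of the play lie in a certain window, and outside the window the vine does not change.

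\begin{definition}[State and window]
The \emph{state} at a milestone is $\zug{r,d}$, where $r=e_1\bmod N\in[0,N)$ is the \emph{offset} and $d=e_2-e_1$ is the \emph{gap}. The \emph{window} is the interval $I=[N(a-1),\,N(b+1)]$.
\end{definition}

\begin{lemma}\label{lem:state}
Consider a milestone with state $\zug{r,d}$, and let $\theta$ be the next vine.
\begin{enumerate}
\item[(i)] The state determines $\theta$ and the state at the next milestone.
\item[(ii)] If $d\notin I$, then $\theta$ is repeated until the gap is in $I$, and forever if that never happens.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing the two bids, Player~1 wins at a vertex $v$ of the next vine exactly when
\begin{equation}\label{eq:win}
\St_1(v)\cdot z^{\Delta}\ \ge\ \St_2(v),\qquad\text{where}\quad
\Delta=\Bigl\lfloor\frac{e_2}{N}\Bigr\rfloor-\Bigl\lfloor\frac{e_1}{N}\Bigr\rfloor=\Bigl\lfloor\frac{r+d}{N}\Bigr\rfloor .
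\end{equation}
So the state determines the winner at every vertex, and hence $\theta$. The next state is $\zug{(r+W_1(\theta))\bmod N,\ d+W_2(\theta)-W_1(\theta)}$. This proves~(i).

At a contested vertex, \eqref{eq:win} reads $\Delta\ge\Bal(v)$. At any other vertex it does not depend on $\Delta$. If $d$ is above $I$ then $\Delta>b$, and if $d$ is below $I$ then $\Delta<a$. Thus all states on the same side of $I$ yield the same vine. By~\eqref{eq:small}, a vine changes the gap by less than $2N$, while $I$ has length at least $2N$. So the gap cannot change sides without landing in $I$, which proves~(ii).
\end{proof}

\begin{theorem}[{\cite[Thm.~8]{AAE26}}]\label{thm:main}
Consider a recurrent game and two block strategies with common $N$ and $z$, as in Sec.~\ref{sec:block}. From every initial configuration, the generated path is ultimately periodic. Moreover, let $q>0$ be a rational of which $N$ and all the weights are integer multiples. Then both payoffs can be computed in time $O\bigl(\frac{N^2}{q^2}\cdot(D+1)\bigr)$, counting arithmetic operations and suppressing the size of the graph.
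\end{theorem}

\begin{proof}
Such a $q$ exists, since the weights are rational. The offset and the gap change only by multiples of $q$, so at most
\[
K=\frac Nq\cdot\Bigl(\frac Nq\,(b-a+2)+1\Bigr)=O\Bigl(\frac{N^2}{q^2}\cdot(D+1)\Bigr)
\]
distinct states of the play have their gap in $I$. If one of them occurs twice, then by Lem.~\ref{lem:state}(i) the vines between the two occurrences repeat forever. Otherwise the gap is in $I$ only finitely often, and by Lem.~\ref{lem:state}(ii) a single vine eventually repeats forever. In both cases the path is ultimately periodic.

To compute the payoffs, simulate the play, keeping the energies $e_1,e_2$ and the number $t$ of turns played. At a milestone with state $\zug{r,d}$ and next vine $\theta$, let $\delta=W_2(\theta)-W_1(\theta)$ and proceed as follows.
\begin{enumerate}
\item \emph{Case $d\in I$.} If values $\zug{e_1',e_2',t'}$ are already stored for this state, a period has been completed, so output the payoffs $(e_i-e_i')/(t-t')$. Otherwise store $\zug{e_1,e_2,t}$ for this state and play $\theta$ once.
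\item \emph{Case $d\notin I$.} If $\delta$ is zero or points away from $I$, then $\theta$ repeats forever, so output the payoffs $W_i(\theta)/|\theta|$. Otherwise, as $|\delta|<2N$, the gap first enters $I$ after $k=\lceil\operatorname{dist}(d,I)/|\delta|\rceil$ repetitions of $\theta$. Play them all at once, by adding $kW_i(\theta)$ to each $e_i$ and $k|\theta|$ to $t$.
\end{enumerate}
The first case occurs at most $K+1$ times, and the second never occurs twice in a row. Store the values in an array with $K$ entries. Tabulate in advance $W_1$, $W_2$, and the length of the vine for each of the $O(D+1)$ integers $\Delta\in[a-1,b+1]$; the two extreme entries also serve outside this range. Each iteration then takes $O(1)$ operations, for a total of $O(K)$.
\end{proof}

\begin{remark}[The form of the bound]\label{rem:bound}
Thm.~\ref{thm:main} spells out three conventions that are implicit in~\cite{AAE26}. First, the bound is stated there with $D$ in place of $D+1$. The two differ only when $D<1$, and the count in the original proof has the factor $D+2$. Second, $q$ is introduced there as a granularity of the weights alone, but the proof counts $N/q$ offsets in a block, which presumes that $q$ divides $N$. (If $N=q+1$, repeatedly adding $q$ produces $N$ offsets.) This excludes no game, since $1/q$ can be any common denominator of the weights. Third, neither bound charges for the size of the graph. In our algorithm it enters only through the table, which takes $O(|V|\cdot(D+1))$ operations to fill from the balances.
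\end{remark}

\begin{remark}[Different parameters]\label{rem:params}
Strategies with different parameters $N_i,z_i$ are discussed in~\cite[Rem.~1]{AAE26}. Our periodicity proof applies to them when $\log z_1/\log z_2$ is rational, with~\eqref{eq:small} read as $|W_i(\theta)|<N_i$. Write $z_i=z^{k_i}$ with positive integers $k_i$, and let $\kappa=\max\{k_1,k_2\}$. The winning condition in~\eqref{eq:win} holds with $\Delta=k_2\floor{e_2/N_2}-k_1\floor{e_1/N_1}$. Let the state consist of both offsets $e_i\bmod N_i$ and the gap $d=k_2e_2/N_2-k_1e_1/N_1$. These are rationals with bounded denominators, and they determine $\Delta$. Also $|\Delta-d|<\kappa$, and a vine changes $d$ by less than $2\kappa$. The proof now goes through with the window $[a-\kappa,\,b+\kappa]$.

Some condition on the bases is necessary. In Ex.~\ref{ex:intro}, change the base of Player~1 to $2$. Each player wins at the root infinitely often, since otherwise that player's bid there would eventually be a positive constant while the opponent's tends to $0$. If the path were ultimately periodic, the energies would thus grow by positive integers $G_1,G_2$ per period. In the $n$-th period, the logarithm of the ratio of the bids at the root would be $\frac n3(G_2\log3-G_1\log2)+O(1)$. Since $3^{G_2}\ne2^{G_1}$, one player would eventually always win, a contradiction.
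\end{remark}

\section{The Generated Path for Budget Strategies}

We turn to \emph{repeated} games, which have a root and two leaves. This section is independent of the previous one.

\paragraph{The budget strategy.}
In a repeated game, the budget strategy of Player~$i$ has the following form~\cite{AJZ21,AAE26}. At the root, it bids a fixed fraction $\alpha_i\in(0,1)$ of the player's current budget, and upon winning it chooses a fixed vine $\theta_i$. At the leaves it bids $0$, so we count only the biddings at the root. Put
\[
p_1=\frac{\alpha_2}{\alpha_1+\alpha_2},\qquad p_2=\frac{\alpha_1}{\alpha_1+\alpha_2}.
\]
Then $p_1+p_2=1$ and $\alpha_1p_1=\alpha_2p_2$. Hence Player~$i$ bids strictly more than the opponent with a budget above $p_i$, and strictly less with a budget below $p_i$.

\begin{lemma}\label{lem:alt}
In a repeated game with two budget strategies, a player who loses a bidding and wins the next one loses the one after that.
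\end{lemma}

\begin{proof}
Let Player~$i$ lose to Player~$j$ while holding the budget $x$, so $x\le p_i$. The new budget of Player~$i$ is $x+\alpha_j(1-x)$. This is increasing in $x$, so it is at most $p_i+\alpha_jp_j=(1+\alpha_i)p_i$. Winning multiplies the budget by $1-\alpha_i$, which leaves at most $(1-\alpha_i^2)p_i<p_i$.
\end{proof}

\begin{theorem}\label{thm:budget}
Consider a repeated game with two budget strategies and any initial budgets. One player wins the first $k$ biddings, for some $k\le1+\max_i\frac{\log p_i}{\log(1-\alpha_i)}$, and from then on the winners alternate. In particular, the path of the generated play $\pi$ is ultimately periodic, and
\[
\MP_i(\pi)=\frac{W_i(\theta_1)+W_i(\theta_2)}{4}\qquad\text{for }i\in\{1,2\}.
\]
\end{theorem}

\begin{proof}
If Player~$i$ wins the first $k$ biddings, then that player's budget before the $k$-th is at least $p_i$ and at most $(1-\alpha_i)^{k-1}$. This gives the bound on $k$, so the winner changes at some point. By Lem.~\ref{lem:alt}, every change of winner is immediately followed by another. The path therefore ends in $(\theta_1\theta_2)^\omega$, and $|\theta_1\theta_2|=4$.
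\end{proof}

\section{Discussion}

The proof of Thm.~\ref{thm:main} uses three features of the play: it is driven by a finite-valued offset and one counter, the counter moves in bounded steps on a lattice, and the vine is constant on each side of a bounded window. Rem.~\ref{rem:params} shows that periodicity can fail when the bases put the counter off a lattice. We have not addressed general strongly-connected graphs, or budget strategies on deeper trees, both of which are left open in~\cite{AAE26}.

\end{document}
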